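\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\wA}{\widehat{A}}
\newcommand{\wC}{\widehat{C}}
\newcommand{\wY}{\widetilde{Y}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

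\begin{document}

\title{On oracle inequalities without a spectral gap for the drift of a high dimensional Ornstein-Uhlenbeck model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The known oracle inequalities for the Lasso, Dantzig and Slope estimators of a sparse Ornstein-Uhlenbeck drift contain a condition number of the stationary covariance. They apply only after an observation time that grows with the dimension $d$ and with the mixing time. We construct two polynomial time estimators whose oracle inequalities have leading constant one and hold for every horizon $T>0$. Suppose that the drift is symmetric and positive semidefinite, with at most $s\geq d$ non-zero entries and operator norm at most $L\geq \log d/T$. Then the first estimator has squared prediction error of order $(dL)^{1/3}(s\log d/T)^{2/3}$, however small the spectral gap is. For a class of networks that contains all weighted graph Laplacians, the second estimator attains the minimax rate $s\log(ed^2/s)/T$ up to a numerical constant. The underlying oracle inequalities also hold for all ergodic non-symmetric drifts, with constants that depend on a distance to these classes.
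\end{abstract}

\section{Introduction}\label{sec1}

Large systems of interacting diffusions are used to describe interbank lending, consensus formation and many other phenomena on networks. In such models each unit is typically pulled towards its neighbours, while little or nothing pulls the system as a whole towards a fixed level; see \cite{CFS15} for the case of banks. Large networks of this kind mix slowly or not at all. One would therefore like to have statistical guarantees that do not involve the speed of mixing.

We study this question for the $d$-dimensional Ornstein-Uhlenbeck process
\begin{equation}\label{OU}
dX_t=-A_0X_t\,dt+dW_t,\qquad t\in[0,T],
\end{equation}
where $W$ is a standard Brownian motion, the whole path is observed and $A_0\in\R^{d\times d}$ is unknown. Following Ga\"iffas and Matulewicz \cite{GM19}, Cio\l{}ek, Marushkevych and Podolskij \cite[Theorems 4.2 and 4.5]{CMP20} proved oracle inequalities for the Lasso and Dantzig estimators when $A_0$ is diagonalisable and $X$ is stationary. For a suitably tuned Lasso estimator $\wA_{\mathrm L}$ their result states that, with probability at least $1-\epsilon_0$,
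\begin{equation}\label{old}
\|(\wA_{\mathrm L}-A_0)X\|_{L^2}^2\leq(1+\gamma)\inf_{\|A\|_0\leq s_0}\Big\{\|(A-A_0)X\|_{L^2}^2+c_\gamma\,\kappa\,\frac{\|A\|_0\log(ed/\epsilon_0)}{T}\Big\},
\end{equation}
provided that $T\geq T_0$. Here $\kappa=\mathfrak m_\infty/\mathfrak k_\infty$ is the largest stationary variance divided by the smallest eigenvalue of the stationary covariance. The threshold $T_0$ is at least of order $s_0\kappa^2/\mathfrak r_0$, where $\mathfrak r_0$ is the spectral gap.

Dexheimer and Strauch \cite[Propositions 2.2 and 2.4]{DS24} obtained leading constant one and the minimax rate $s_0\log(ed^2/s_0)/T$ for the Lasso and Slope estimators. Their remainder contains the full condition number of the stationary covariance, and their proof needs the empirical covariance to be close to it in operator norm. Later work treats discrete observations with L\'evy noise \cite{DJ26} and fractional noise \cite{MW26}. The recent oracle inequality \cite[Theorem 3.5]{MW26} still has a condition number and requires a horizon of order at least $d$. Singular drifts are allowed in \cite{MPP26}, under a low rank assumption in place of sparsity.

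There is a reason why the condition number has persisted. In sparse linear regression no polynomial time method is known that comes close to the optimal prediction error for arbitrary covariance matrices \cite{KKMR23}, and for methods with sparse output there are conditional lower bounds \cite{ZWJ14,LMW26}. Every positive definite matrix is the stationary covariance of \eqref{OU} for some symmetric $A_0$, so one may expect the same obstacle here.

We show that the time structure of the model removes much of this obstacle. Our estimators are computable in polynomial time, and their oracle inequalities have leading constant one and hold for all $T>0$. For $\|A_0\|_0\leq s_0$ with $s_0\geq d$ and a fixed confidence level, they give the following.
\begin{itemize}
\item[(a)] Let $A_0$ be any symmetric positive semidefinite matrix and let $L\geq\max(\|A_0\|_\op,\log d/T)$. A \emph{windowed Lasso} has squared prediction error of order
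\[
\min\Big\{(dL)^{1/3}\Big(\frac{s_0\log d}{T}\Big)^{2/3},\ \sqrt{L\mathfrak m_\infty}\,\frac{s_0\log d}{T}\Big\}
\]
(Theorem \ref{thmW} and Corollary \ref{corW}). The first term involves neither $\kappa$ nor $\mathfrak r_0$. For $L=\|A_0\|_\op$ the second is smaller than the remainder in \eqref{old} by a factor of order $\sqrt\kappa$.
\item[(b)] If $A_0$ is moreover diagonally dominant, or more generally a sum of convex pair interactions, then an \emph{exchange estimator} attains the optimal order $s_0\log(ed^2/s_0)/T$ with a numerical constant (Theorem \ref{thmE} and Proposition \ref{lower}). It requires no knowledge of the sparsity or of any spectral quantity.
\item[(c)] Theorems \ref{thmW} and \ref{thmE} hold for every stationary model, with constants that are polynomial in a comparison factor $\rho$ defined in Section \ref{sec2.2}. In particular, neither diagonalisability nor a threshold $T_0$ is needed.
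\end{itemize}
As an example, let $A_0$ be tridiagonal with entries $-1,2,-1$, up to an unknown labelling of the coordinates. Then \eqref{old} gives the order $d^2\log d/T$ for $T$ of order at least $d^7\log d$. Statement (b) gives $d\log d/T$ for every $T$.

The main idea is to cut $[0,T]$ into $N$ windows and to fit a free constant on each of them. This costs $N/T$ per row. For symmetric $A_0$, what remains of the path has an empirical covariance comparable to the resolvent $(A_0+(N/T)\id)^{-1}$ on $m$-sparse vectors, as soon as $N$ is of order $m\log d$. The number of windows thus takes over the role of the observation time in the restricted eigenvalue property, and we are free to choose it. A final projection turns the fitted function into a matrix.

Several ingredients come from elsewhere. Centring within windows is the within transformation of panel data analysis, which is known to cause a bias \cite{Ni81}. A Lasso centred at a preliminary estimator is used in transfer learning \cite{Ba21}. Vu, Lokhov and Vuffray \cite{VLV25} showed that symmetric autoregressions can be estimated entrywise from a trajectory of logarithmic length, and our preliminary estimator is in the same spirit. Kelner, Koehler, Meka and Moitra \cite{KKMM20} used the class of matrices in (b), and its stability under Schur complements, to learn graphical models from independent samples without condition number bounds. Our analysis of the exchange steps follows the pattern of \cite{SSZ10,AS21}, and we combine candidates by $Q$-aggregation \cite{DRZ12}. Graph recovery without mixing has been obtained for Glauber dynamics in \cite{SWMM26,TD26}, which is a different observation scheme and a different goal.

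The results have limits. For strongly non-reversible drifts the factor $\rho$ can be larger than $\kappa$, and then our constant is worse than that of \eqref{old}. We do not know whether the exponent $2/3$ in (a) can be improved in polynomial time. Our two estimators are in general not sparse. The numerical constants are large and have not been optimised, and we report no simulations.

Section \ref{sec2} contains the assumptions and the estimators. The concentration bounds are derived in Section \ref{sec3} and the oracle inequalities in Section \ref{sec4}. The longer proofs are deferred to Section \ref{sec5}.

\section{The model, notation and estimators}\label{sec2}

\subsection{Notation}\label{sec2.1}
For vectors and matrices, $\|\cdot\|_p$ is the entrywise $l_p$-norm and $\|\cdot\|_0$ is the number of non-zero entries. We write $\|\cdot\|_\op$ for the operator norm, $\preceq$ for the order of symmetric matrices, $M_{SJ}$ for a submatrix and $e_j$ for the $j$th unit vector. The prediction norm is that of \cite{CMP20}:
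\[
\|AX\|_{L^2}^2:=\frac1T\int_0^T\|AX_t\|_2^2\,dt=\tr(A\wC_TA^\top),\qquad \wC_T:=\frac1T\int_0^TX_tX_t^\top dt .
\]
Without a subscript, $\lan f,g\ran:=\int_0^Tf_tg_t\,dt$ and $\|f\|^2:=\lan f,f\ran$ are not normalised. We put $Y^v:=v^\top X$ for $v\in\R^d$. The letter $c$ denotes positive numerical constants that may change from line to line. We fix $\epsilon_0\in(0,1)$ and set
\[
\ell:=\log(ed/\epsilon_0),\qquad \ell_m:=m\log(ed/m)+\ell,\qquad 1\leq m\leq d.
\]
The sequence $\ell_m$ is increasing, $\ell_m/m$ is decreasing, and $\ell_m\leq2m\ell$.

\subsection{The setting}\label{sec2.2}
We call $A_0$ stable if the smallest real part $\mathfrak r_0$ of its eigenvalues is positive. Then \eqref{OU} has a centred Gaussian stationary solution, with covariance $C_\infty$. We put $\mathfrak m_\infty:=\max_j(C_\infty)_{jj}$ and $\mathfrak k_\infty:=\lambda_{\min}(C_\infty)$. If $A_0$ is not stable, we put $\mathfrak m_\infty:=\infty$. One of the following two conditions is assumed throughout.

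\medskip\noindent
(R) The matrix $A_0$ is symmetric and positive semidefinite. Either $X_0=0$, or $A_0$ is invertible and $X$ is stationary. In this case we set $H:=A_0$ and $\rho:=1$.

\medskip\noindent
(C) The matrix $A_0$ is stable and $X$ is stationary. A symmetric positive definite matrix $H$ and a number $\rho\geq1$ satisfy
\begin{equation}\label{comp}
\rho^{-1}\|(\ii\omega+H)z\|_2^2\leq\|(\ii\omega+A_0)z\|_2^2\leq\rho\|(\ii\omega+H)z\|_2^2,\qquad\omega\in\R,\ z\in\CC^d.
\end{equation}

\medskip
The matrix $H$ is used only in the analysis. We call a matrix \emph{pairwise} if it is a finite sum of matrices $uu^\top$ with $\|u\|_0\leq2$. These are the matrices of factor width at most two \cite{BCPT05}. Every symmetric diagonally dominant matrix $M$ with non-negative diagonal is pairwise: use the vectors $|M_{ij}|^{1/2}(e_i+\sign(M_{ij})e_j)$ for $i<j$, and multiples of the $e_j$. In particular, Laplacians of undirected graphs with arbitrary non-negative weights are pairwise.

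By continuity, every stable $A_0$ satisfies \eqref{comp} for some finite $\rho$ with the pairwise matrix $H=\|A_0\|_\op\id$. If the eigenvector matrix of $A_0$ has condition number $\mathfrak p_0$, as in \cite{CMP20}, one may take $\rho=5(\mathfrak p_0\|A_0\|_\op/\mathfrak r_0)^2$. Indeed, the smallest singular value of $\ii\omega+A_0$ is at least $\max(\mathfrak r_0/\mathfrak p_0,|\omega|-\|A_0\|_\op)$.

The factor $\rho$ also stays bounded for many badly conditioned non-symmetric drifts. If $A_0=(\id+D)H$ with $\|D\|_\op\leq1/2$, then $\rho=4$ is admissible, since $\|DHz\|_2\leq\frac12\|(\ii\omega+H)z\|_2$. Next, let $A_0=H_1+D$ with $H_1\succeq0$ arbitrary, $D+D^\top\succeq2r\,\id$ and $\|D\|_\op\leq qr$ for some $r>0$. Then $H=H_1+r\,\id$ and $\rho=(2+q)^2$ are admissible, because both norms in \eqref{comp} are at least $r\|z\|_2$ and they differ by at most $(1+q)r\|z\|_2$.

\subsection{The windowed Lasso and the exchange estimator}\label{sec2.3}
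Both estimators depend on a constant
\begin{equation}\label{K}
K\geq10^6\rho^3 .
\end{equation}
Under (R) we always take $K=10^6$. For $1\leq m\leq d$ let $N_m$ be the smallest power of two with $N_m\geq K\ell_m$. Then
\begin{equation}\label{Nm}
N_m\leq2K\ell_m\leq4Km\ell,\qquad N_m\leq N_{m+1}\leq2N_m .
\end{equation}
Divide $[0,T]$ into $N_m$ windows of length $h_m:=T/N_m$, and let $\St_m$ be the space of functions that are constant on each window. Then $\St_1\subset\dots\subset\St_d$. Let $\Pi_m$ be the orthogonal projection onto $\St_m$, and put $Q_mf:=f-\Pi_mf$.

Let $\V:=\St_d+\{Y^v:v\in\R^d\}$. Almost surely, $Y^v$ has quadratic variation $T\|v\|_2^2$ for all $v$. Hence each $f\in\V$ has a unique representation $f=g+Y^v$ with $g\in\St_d$, and $\wC_T$ is invertible. We define $\int_0^Tf\,dX^i$ and $\int_0^Tf\,dW^i$ by linearity from the It\^o integrals of the window indicators and of the coordinates of $X$, also when the coefficients of $f$ are random. Let $y_i,w_i\in\V$ be given by
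\[
\lan y_i,f\ran=-\int_0^Tf\,dX^i,\qquad\lan w_i,f\ran=-\int_0^Tf\,dW^i,\qquad f\in\V.
\]
The function $y_i$ is observable, and \eqref{OU} becomes
\[
y_i=\mu_i+w_i,\qquad\mu_i:=(A_0X)^i .
\]
We estimate each row separately and usually drop the index $i$. For each row we build a finite list of candidates $f_\alpha\in\V$ with costs $c_\alpha\geq0$.

\medskip\noindent\emph{Lasso candidates.} Let $B\in\R^{d\times d}$ be a centre, which may depend on the data in any way, and let $b$ be its $i$th row. Put
\[
\Omega_m(v):=K\sqrt\ell\,\sum_{j=1}^d\|Q_mX^j\|\,|v_j|\quad\text{for }m<d,\qquad\Omega_d:=0 .
\]
These seminorms decrease with $m$. For $m=1,\dots,d$ define
\begin{equation}\label{lasso}
(g_m,v_m):=\argmin_{g\in\St_m,\ v\in\R^d}\big\{\|y-g-Y^v\|^2+\Omega_m(v-b)\big\}.
\end{equation}
The candidates are $f_m:=g_m+Y^{v_m}$, with costs $c_m:=KN_m+\Omega_m(v_m-b)$.

\medskip\noindent\emph{Exchange candidates.} Fix $m$. For $S\subset\{1,\dots,d\}$ let $P_S$ be the orthogonal projection onto the span of $\{Q_mX^j:j\in S\}$, and put $F(S):=\|P_Sy\|^2$. Start from $S^0:=\{1,\dots,m\}$. Let $S^{t+1}$ maximise $F(S)$ over all $S$ with $|S|=m$ and $|S\setminus S^t|\leq2$. The candidates are
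\[
f_{m,t}:=\Pi_my+P_{S^t}y,\qquad1\leq m\leq d,\quad0\leq t\leq n_m:=\lceil m\log(1+\|y\|^2)\rceil,
\]
with costs $c_{m,t}:=KN_m$.

\medskip\noindent\emph{Aggregation and projection.} Given either list, write $f_\pi:=\sum_\alpha\pi_\alpha f_\alpha$, and let $\widehat\pi$ minimise
\[
\mathcal Q(\pi):=\|y-f_\pi\|^2+\sum_\alpha\pi_\alpha\big(\|y-f_\alpha\|^2+c_\alpha\big)
\]
over all probability vectors. The $i$th row of the estimator is
\[
\widehat a:=(T\wC_T)^{-1}\int_0^TX_tf_{\widehat\pi}(t)\,dt ,
\]
so that $Y^{\widehat a}$ is the orthogonal projection of $f_{\widehat\pi}$ onto the span of $X^1,\dots,X^d$. The first list defines the windowed Lasso $\wA_{\mathrm W}$, and the second defines the exchange estimator $\wA_{\mathrm E}$.

All computations take place in $\V$, whose dimension is at most $cK(d+\ell)$. An exchange step consists of at most $d^4$ least squares fits, and all other steps are convex quadratic programmes. Thus the number and size of the problems to be solved are polynomial in $d$, $K$, $\ell$ and $\max_i\log(2+\|y_i\|)$.

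The following basic inequality is a deterministic form of the $Q$-aggregation argument of \cite{DRZ12}.

\begin{lem}\label{agg}
Suppose that $8|\lan w,f_\alpha-f_\beta\ran|\leq\|f_\alpha-f_\beta\|^2+c_\alpha+c_\beta$ for all $\alpha,\beta$. Then
\[
\|Y^{\widehat a}-\mu\|^2\leq\min_\beta\Big\{\|f_\beta-\mu\|^2+\frac34c_\beta\Big\}.
\]
\end{lem}

\begin{proof}
Fix $\beta$. Put $\widehat f:=f_{\widehat\pi}$, $\bar c:=\sum_\alpha\widehat\pi_\alpha c_\alpha$ and $\mathsf D:=\sum_\alpha\widehat\pi_\alpha\|f_\alpha-f_\beta\|^2$. The function $\pi\mapsto\mathcal Q(\pi)-\|f_\pi-\widehat f\|^2$ is affine and has the same gradient as $\mathcal Q$ at $\widehat\pi$. It is therefore minimal at $\widehat\pi$, which gives
\[
\mathcal Q(\widehat\pi)+\|\widehat f-f_\beta\|^2\leq2\|y-f_\beta\|^2+c_\beta .
\]
We use the identity $\sum_\alpha\widehat\pi_\alpha\|f_\alpha-f\|^2=\|\widehat f-f\|^2+\sum_\alpha\widehat\pi_\alpha\|f_\alpha-\widehat f\|^2$ for $f=y$ and $f=f_\beta$, and insert $y=\mu+w$. This yields
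\[
2\|\widehat f-\mu\|^2+\mathsf D+\bar c\leq2\|f_\beta-\mu\|^2+c_\beta+4\sum_\alpha\widehat\pi_\alpha\lan w,f_\alpha-f_\beta\ran .
\]
By assumption the last term is at most $(\mathsf D+\bar c+c_\beta)/2$. Finally, $\|Y^{\widehat a}-\mu\|\leq\|\widehat f-\mu\|$, because $\mu$ lies in the span of $X^1,\dots,X^d$.
\end{proof}

\section{Concentration bounds at every horizon}\label{sec3}

We use two classical inequalities. Let $\xi$ be a centred Gaussian element of a separable Hilbert space whose covariance operator has trace $\mathsf t$ and norm at most $\sigma^2$. By \cite[Lemma 1]{LM00}, each of the bounds
\begin{equation}\label{LM}
\|\xi\|^2\geq\mathsf t-2\sqrt{\mathsf t\sigma^2x},\qquad\|\xi\|^2\leq\mathsf t+2\sqrt{\mathsf t\sigma^2x}+2\sigma^2x
\end{equation}
fails with probability at most $e^{-x}$. For a continuous local martingale $M$ with $M_0=0$ and $a,b>0$, we have (see \cite[Chapter IV, Exercise 3.16]{RY})
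\begin{equation}\label{Bern}
\P(|M_T|\geq a,\ \lan M\ran_T\leq b)\leq2\exp(-a^2/(2b)).
\end{equation}

\subsection{The restricted eigenvalue property within windows}\label{sec3.1}
For $1\leq m\leq d$ we introduce the norm
\[
|v|_m^2:=T\,v^\top(H+h_m^{-1}\id)^{-1}v .
\]
Given $m$ and a process $Z$, we write $\widetilde Z_t:=Z_t-Z_{\underline t}$, where $\underline t$ is the left end of the window containing $t$. The process $\wY^v$ is adapted, and $Q_mY^v=Q_m\wY^v$. The next proposition shows that, for every $v$, the variance of $Q_mY^v$ is spread over at least of order $N_m/\rho^2$ directions.

\begin{prop}\label{moments}
For all $m$, all $v\in\R^d$ and all deterministic $\varphi\in L^2([0,T])$ it holds that
\[
\E\|Q_mY^v\|^2\geq\frac{|v|_m^2}{12\rho},\qquad\E\|\wY^v\|^2\leq2\rho|v|_m^2,\qquad\Var\lan\varphi,\wY^v\ran\leq\frac{9\rho}{N_m}|v|_m^2\|\varphi\|^2 .
\]
\end{prop}

\begin{proof}
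Write $h=h_m$. We first consider a scalar process $dZ_t=-\theta Z_t\,dt+dW_t$ with $\theta\geq0$, which is stationary or starts at $0$. Put $g:=(\theta+1/h)^{-1}$, so that $\min(h,1/\theta)\leq2g$. We claim that
\begin{equation}\label{scalar}
\E\|Q_mZ\|^2\geq Tg/12,\qquad\E\|\widetilde Z\|^2\leq2Tg,\qquad\Var\lan\varphi,\widetilde Z\ran\leq9hg\|\varphi\|^2 .
\end{equation}
For $0\leq u\leq h$, conditioning on $Z_s$ gives
\[
\E(Z_{s+u}-Z_s)^2\geq\int_0^ue^{-2\theta t}dt\geq\frac{u}{1+2\theta u}\geq\frac{ug}{2h}.
\]
On a window $I$ we have $\int_I(Q_mZ)_t^2\,dt=\frac1{2h}\int_I\int_I(Z_t-Z_s)^2\,ds\,dt$. Its mean is at least $gh/12$, which proves the first bound.

For the two upper bounds we may assume that $\theta>0$ and that $Z$ is stationary. Indeed, the stationary process is the sum of the process started at $0$ and the independent process $e^{-\theta t}Z_0$, and the case $\theta=0$ follows by continuity. The second bound now follows from $\E(Z_{s+u}-Z_s)^2=(1-e^{-\theta u})/\theta\leq2g$. The spectral density of $Z$ is $(2\pi)^{-1}(\omega^2+\theta^2)^{-1}$, so Plancherel's theorem gives
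\begin{equation}\label{planch}
\Var\int_0^T\Phi\,dZ\leq\|\Phi\|^2,\qquad\Var\lan\varphi,Z\ran\leq\theta^{-2}\|\varphi\|^2
\end{equation}
for deterministic $\Phi$ and $\varphi$.

Suppose that $\theta h\leq1$. We have $\lan\varphi,\widetilde Z\ran=\int_0^T\Phi\,dZ$ with $\Phi_s=\int_s^{\underline s+h}\varphi_t\,dt$, and $\|\Phi\|\leq h\|\varphi\|$. The variance is therefore at most $h^2\|\varphi\|^2\leq2hg\|\varphi\|^2$.

Suppose that $\theta h>1$. Write $\lan\varphi,\widetilde Z\ran=\lan\varphi,Z\ran-\sum_I\varphi_IZ_{\inf I}$ with $\varphi_I:=\int_I\varphi_t\,dt$, and note that $\sum_I\varphi_I^2\leq h\|\varphi\|^2$. The row sums of the covariance matrix of $(Z_{\inf I})_I$ are at most $\frac1{2\theta}\frac{e+1}{e-1}\leq1.21/\theta$. Together with \eqref{planch}, this bounds the standard deviation of $\lan\varphi,\widetilde Z\ran$ by $2.1\sqrt{h/\theta}\,\|\varphi\|\leq3\sqrt{hg}\,\|\varphi\|$. Hence \eqref{scalar} holds.

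Under (R), the coordinates of $X$ in an orthonormal eigenbasis of $H$ are independent scalar processes of this type, and the proposition follows by summation. Under (C), the spectral density of $Y^v$ is
\[
(2\pi)^{-1}v^\top\big[(\ii\omega+A_0)^*(\ii\omega+A_0)\big]^{-1}v .
\]
By \eqref{comp} it lies within a factor $\rho$ of the spectral density in the stationary model with drift $H$. The same is then true for the variance of the integral of $Y^v$ against any finite signed measure. All three quantities in the proposition are such variances, or time integrals of them.
\end{proof}

Integrating the spectral densities gives $C_\infty\succeq H^{-1}/(2\rho)$ when $A_0$ is stable. Therefore, in all cases,
\begin{equation}\label{diag}
|e_j|_m^2\leq T\min(h_m,\,2\rho\,\mathfrak m_\infty),\qquad1\leq j\leq d .
\end{equation}

The next theorem replaces \cite[Theorem 3.3]{CMP20}. It contains no condition on $T$.

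\begin{theo}\label{RE}
For every $T>0$ there is an event $\mathcal E$ with $\P(\mathcal E)\geq1-\epsilon_0$ on which the following holds for all $m,i\in\{1,\dots,d\}$ and all $v$ with $\|v\|_0\leq2m$:
\begin{gather}
\frac{1}{36\rho}|v|_m^2\leq\|Q_mY^v\|^2\leq9\rho|v|_m^2,\label{RIP}\\
|\lan w_i,f\ran|\leq\frac1{16}\sqrt{KN_m}\,\|f\|\qquad\text{for all }f\in\St_m+Y^v.\label{noise}
\end{gather}
\end{theo}

\begin{proof}
See Section \ref{sec5.1}.
\end{proof}

\subsection{The martingale term in arbitrary directions}\label{sec3.2}
We extend \eqref{noise} to vectors that are not sparse by Maurey's sampling argument \cite{P81}.

\begin{cor}\label{cornoise}
On $\mathcal E$, for all $m$ and $i$, all $v\in\R^d$ and all $f\in\St_m+Y^v$, it holds that
\[
8|\lan w_i,f\ran|\leq\|f\|^2+KN_m+\Omega_m(v).
\]
If $\|v\|_0\leq2m$, the term $\Omega_m(v)$ can be omitted.
\end{cor}

\begin{proof}
The last statement is immediate from \eqref{noise}, and it covers the cases $m=d$ and $v=0$. Otherwise put $\Sigma:=\sum_j\|Q_mX^j\||v_j|>0$. Keep the path fixed. Let $V$ be the average of $m$ independent random vectors, each equal to $\Sigma\sign(v_j)e_j/\|Q_mX^j\|$ with probability $\|Q_mX^j\||v_j|/\Sigma$. Then $\|V\|_0\leq m$, the mean of $V$ is $v$, and the mean of $\|Q_mY^{V-v}\|^2$ is at most $\Sigma^2/m$.

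The function $f+Q_mY^{V-v}$ belongs to $\St_m+Y^V$ and has mean $f$. We apply \eqref{noise} to it and average over $V$. By \eqref{Nm} this gives
\[
|\lan w_i,f\ran|\leq\frac1{16}\sqrt{KN_m}\Big(\|f\|+\frac{\Sigma}{\sqrt m}\Big)\leq\frac1{16}\sqrt{KN_m}\,\|f\|+\frac18\Omega_m(v).\qedhere
\]
\end{proof}

\subsection{A deviation bound for squared increments}\label{sec3.3}
The centre of the windowed Lasso will be built from the increments of $X$. In this subsection we assume (R) and that a number
\begin{equation}\label{L}
L\geq\max(\|A_0\|_\op,\ \ell/T)
\end{equation}
is given. Put $n:=\lceil LT\rceil$, $\tau:=T/n$ and $\xi_l:=X_{l\tau}-X_{(l-1)\tau}$, and define
\[
\widehat M:=\frac{2}{\tau T}\Big(T\,\id-\sum_{l=1}^n\xi_l\xi_l^\top\Big),\qquad\chi(\theta):=\frac2\tau\int_0^1(1-e^{-\theta\tau u})\,du,\qquad\eta:=44\sqrt{L\ell/T}.
\]
Functions of symmetric matrices are defined through the spectral decomposition.

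\begin{prop}\label{incr}
With probability at least $1-\epsilon_0$ it holds that $\|\widehat M-\chi(A_0)\|_\infty\leq\eta/2$.
\end{prop}

\begin{proof}
In the stationary case, an increment in an eigendirection with eigenvalue $\theta$ has variance $(1-e^{-\theta\tau})/\theta=\tau-\tau^2\chi(\theta)/2$. Hence $\E\widehat M=\chi(A_0)$. If $X_0=0$ and $\theta>0$, the sum of the $n$ variances is smaller by
\[
\sum_{l=1}^ne^{-2\theta(l-1)\tau}\frac{(1-e^{-\theta\tau})^2}{2\theta}\leq\frac{\tanh(\theta\tau/2)}{2\theta}\leq\frac\tau4 .
\]
For $\theta=0$ each variance equals $\tau$. In all cases $\|\E\widehat M-\chi(A_0)\|_\op\leq1/(2T)$.

The first inequality in \eqref{planch} holds for both initial conditions. It shows that the covariance matrix of $(v^\top\xi_l)_{l\leq n}$ has norm at most $\tau\|v\|_2^2$. We apply \eqref{LM} with $x=2\ell$ to the vectors $v_\pm=(e_i\pm e_j)/2$. They satisfy $\xi_l^i\xi_l^j=(v_+^\top\xi_l)^2-(v_-^\top\xi_l)^2$ and $\|v_+\|_2^2+\|v_-\|_2^2=1$. Outside an event of probability $4d^2e^{-2\ell}\leq\epsilon_0$ we obtain
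\[
\|\widehat M-\chi(A_0)\|_\infty\leq\frac2T\big(2\sqrt{2n\ell}+4\ell\big)+\frac1{2T}\leq\frac{15\sqrt{n\ell}}{T}\leq\frac\eta2,
\]
because $1\leq\ell\leq n\leq2LT$.
\end{proof}

\section{Oracle inequalities and error bounds}\label{sec4}

\subsection{Properties of the windowed Lasso}\label{sec4.1}
We begin with an oracle inequality for an arbitrary centre. When $\mathfrak m_\infty=\infty$, the second entry of each minimum below is ignored.

\begin{theo}\label{thmW}
Assume (R) or (C), and let $K$ satisfy \eqref{K}. For every $T>0$ and every centre $B$, with probability at least $1-\epsilon_0$,
\[
\|(\wA_{\mathrm W}-A_0)X\|_{L^2}^2\leq\inf_{A\in\R^{d\times d}}\Big\{\|(A-A_0)X\|_{L^2}^2+6K\rho\,\mathcal R(\|A-B\|_1)\Big\}+\frac{4K^2d\ell}{T},
\]
where
\[
\mathcal R(\delta):=\min\Big\{\Big(\frac{d\ell\delta^2}{T}\Big)^{1/3},\ \delta\sqrt{\frac{\mathfrak m_\infty\ell}{T}}\Big\}.
\]
\end{theo}

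\begin{proof}
We work on $\mathcal E$ and fix a row. Let $u$ be the corresponding row of $A$. The first order condition for \eqref{lasso} gives
\[
\|y-f_m\|^2+\Omega_m(v_m-b)+\|f_m-Y^u\|^2\leq\|y-Y^u\|^2+\Omega_m(u-b).
\]
By Corollary \ref{cornoise},
\[
2\lan w,f_m-Y^u\ran\leq\tfrac14\big(\|f_m-Y^u\|^2+KN_m+\Omega_m(v_m-b)+\Omega_m(u-b)\big).
\]
Inserting $y=\mu+w$ and recalling the definition of $c_m$, we obtain
\[
\|f_m-\mu\|^2+\tfrac34c_m\leq\|Y^u-\mu\|^2+KN_m+\tfrac54\Omega_m(u-b).
\]
For $m'\leq m$ we have $f_m-f_{m'}\in\St_m+Y^{v_m-v_{m'}}$ and $\Omega_m(v_m-v_{m'})\leq\Omega_m(v_m-b)+\Omega_{m'}(v_{m'}-b)$. So Corollary \ref{cornoise} verifies the hypothesis of Lemma \ref{agg}, and
\begin{equation}\label{rowW}
\|Y^{\widehat a}-\mu\|^2\leq\|Y^u-\mu\|^2+\min_m\Big\{KN_m+\tfrac54\Omega_m(u-b)\Big\}.
\end{equation}

Put $\delta_i:=\|u-b\|_1$. By \eqref{RIP} and \eqref{diag},
\[
\Omega_m(u-b)\leq3K\delta_i\sqrt{\rho\ell}\,\min\big(T/\sqrt{N_m},\ \sqrt{2\rho\,\mathfrak m_\infty T}\big).
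\]
The choice $m=1$ bounds the minimum in \eqref{rowW} by $4K^2\ell+6K\rho\,\delta_i\sqrt{\mathfrak m_\infty T\ell}$.

Alternatively, put $N_*:=(T^2\delta_i^2\ell)^{1/3}$. Take the smallest $m$ with $N_m\geq N_*$, or $m=d$ if there is none. Then $N_m\leq\max(N_1,2N_*)$ by \eqref{Nm}. Also $\Omega_m(u-b)\leq3K\sqrt\rho\,N_*$, where for $m=d$ we use $\Omega_d=0$. This choice bounds the minimum by $4K^2\ell+6K\rho N_*$.

We sum either bound over the rows, use $\sum_i\delta_i^{2/3}\leq d^{1/3}\|A-B\|_1^{2/3}$, and divide by $T$.
\end{proof}

We now choose the centre, in the setting of Section \ref{sec3.3}. For $\theta\in[0,L]$ we have $\theta\tau\leq1$, and so
\[
\chi'(\theta)=2\int_0^1ue^{-\theta\tau u}du\in[2-4/e,\,1]\subset[1/2,1].
\]
Put $\phi(\theta):=\theta-\chi(\theta)$ on $[0,L]$ and extend $\phi$ continuously by constants. Then $\phi$ is $\frac12$-Lipschitz on $\R$. For symmetric matrices $M,M'$ this implies
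\begin{equation}\label{lip}
\|\phi(M)-\phi(M')\|_2\leq\tfrac12\|M-M'\|_2 .
\end{equation}
Indeed, for eigenpairs $(\theta,u)$ of $M$ and $(\theta',u')$ of $M'$ we have $u^\top(\phi(M)-\phi(M'))u'=(\phi(\theta)-\phi(\theta'))u^\top u'$ and $u^\top(M-M')u'=(\theta-\theta')u^\top u'$. It remains to sum the squares over two orthonormal eigenbases.

Let $\mathcal T_\eta$ be entrywise soft thresholding, $x\mapsto\sign(x)(|x|-\eta)_+$. We define $\widehat B$ as the unique symmetric solution of
\[
\widehat B=\mathcal T_\eta\big(\widehat M+\phi(\widehat B)\big).
\]
By \eqref{lip} the right side is a contraction, so $\widehat B$ can be computed by an iteration that converges geometrically.

\begin{lem}\label{pilot}
On the event of Proposition \ref{incr}, every $A\in\R^{d\times d}$ satisfies
\[
\|\widehat B-A\|_2\leq3\big(\eta\sqrt{\|A\|_0}+\|A-A_0\|_2\big),\qquad\|\widehat B-A\|_1\leq15\big(\eta\|A\|_0+\eta^{-1}\|A-A_0\|_2^2\big).
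\]
\end{lem}

\begin{proof}
Put $s:=\|A\|_0$ and $q:=\eta\sqrt s+\|A-A_0\|_2$. We have $\widehat B=\mathcal T_\eta(A+Z+D)$ with
\[
Z:=\widehat M-\chi(A_0),\qquad D:=A_0-A+\phi(\widehat B)-\phi(A_0).
\]
Since $\|Z\|_\infty\leq\eta/2$, the matrix $\mathcal T_\eta(A+Z)-A$ vanishes outside $\supp(A)$ and its entries are bounded by $3\eta/2$. Together with \eqref{lip}, this gives
\[
\|\widehat B-A\|_2\leq\tfrac32\eta\sqrt s+\|D\|_2,\qquad\|D\|_2\leq\tfrac32\|A-A_0\|_2+\tfrac12\|\widehat B-A\|_2 .
\]
Hence $\|\widehat B-A\|_2\leq3q$ and $\|D\|_2\leq3q$. The entries in $\supp(A)$ contribute at most $3q\sqrt s\leq3q^2/\eta$ to the $l_1$-norm. For the other entries, $|\widehat B_{ij}|\leq(|D_{ij}|-\eta/2)_+\leq D_{ij}^2/(2\eta)$. Thus $\|\widehat B-A\|_1\leq15q^2/(2\eta)$, which implies the claim.
\end{proof}

This leads to our first main result, a sparsity oracle inequality for all reversible drifts.

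\begin{cor}\label{corW}
Assume (R), let $T>0$ and let $L$ satisfy \eqref{L}. Use the centre $B=\widehat B$ and put
\[
\psi(A):=\frac{\|A\|_0\,\ell}{T}+\frac{\|A-A_0\|_2^2}{L}.
\]
With probability at least $1-2\epsilon_0$ it holds that
\begin{align*}
&\|(\wA_{\mathrm W}-A_0)X\|_{L^2}^2\\
&\quad\leq\inf_{A\in\R^{d\times d}}\Big\{\|(A-A_0)X\|_{L^2}^2+c\min\Big((dL)^{1/3}\psi(A)^{2/3},\ \sqrt{L\mathfrak m_\infty}\,\psi(A)\Big)\Big\}+\frac{cd\ell}{T}.
\end{align*}
If $\|A_0\|_0\leq s_0$ with $s_0\geq d$, then on the same event
\begin{gather}
\|(\wA_{\mathrm W}-A_0)X\|_{L^2}^2\leq c\min\Big\{(dL)^{1/3}\Big(\frac{s_0\ell}{T}\Big)^{2/3},\ \sqrt{L\mathfrak m_\infty}\,\frac{s_0\ell}{T}\Big\},\label{twothirds}\\
\|\widehat B-A_0\|_2^2\leq c\,\frac{Ls_0\ell}{T},\qquad\|\widehat B-A_0\|_1\leq c\,s_0\sqrt{\frac{L\ell}{T}}.\label{norms}
\end{gather}
\end{cor}

\begin{proof}
Lemma \ref{pilot} gives $\|A-\widehat B\|_1\sqrt{\ell/T}\leq c\sqrt L\,\psi(A)$, which we insert into Theorem \ref{thmW}. For \eqref{twothirds} take $A=A_0$. The term $d\ell/T$ is absorbed because $d\leq s_0$, $\ell/T\leq L$ and $L\mathfrak m_\infty\geq1/2$. The bounds \eqref{norms} are Lemma \ref{pilot} with $A=A_0$.
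\end{proof}

Suppose that $L$ is bounded. By \eqref{twothirds}, the prediction error per coordinate tends to zero whenever $T$ is large compared with $(s_0/d)\log d$, uniformly over all symmetric positive semidefinite drifts. The bound \eqref{old} is not uniform over this class for any $T$.

In the stationary case $C_\infty=A_0^{-1}/2$, so the choice $L=\|A_0\|_\op$ gives $L\mathfrak m_\infty=\kappa/2$. The three bounds in \eqref{twothirds} and \eqref{norms} then improve the corresponding bounds of \cite[Corollaries 4.3 and 4.6]{CMP20} by factors of order at least $\sqrt\kappa$, $\kappa$ and $\sqrt\kappa$. The condition $T\geq T_0$ is replaced by $T\geq\ell/\|A_0\|_\op$.

\subsection{Properties of the exchange estimator}\label{sec4.2}
If $H$ is pairwise, then so is $H+h_m^{-1}\id$. By Theorem \ref{RE}, the windowed paths inherit this structure at every horizon. The following deterministic proposition shows that the exchange steps then compete with best subset selection.

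\begin{prop}\label{swap}
Let $y,z_1,\dots,z_d$ be elements of a Euclidean space and put $z(v):=\sum_jv_jz_j$. Let $G$ be positive definite with pairwise inverse, let $R\geq1$ and $m\leq d$, and suppose that
\begin{equation}\label{gram}
v^\top Gv\leq\|z(v)\|^2\leq R\,v^\top Gv\qquad\text{whenever }\|v\|_0\leq2m .
\end{equation}
Define $P_S$, $F$, $S^t$ and $n_m$ as in Section \ref{sec2.3}, with $z_j$ in place of $Q_mX^j$. Let $k\geq1$ satisfy $149R^2k\leq m$. Then for every set $S_*$ with $|S_*|\leq k$ there is a $t\leq n_m$ such that, with $U:=S^t\cup S_*$,
\begin{equation}\label{good}
F(U)-F(S^t)\leq\max\Big\{\frac{F(U)-F(S_*)}{4},\ 1\Big\}.
\end{equation}
\end{prop}

\begin{proof}
See Section \ref{sec5.2}.
\end{proof}

Our second main result removes both the condition number and the threshold $T_0$ from \eqref{old}. We use the convention $0\log(ed^2/0)=0$.

\begin{theo}\label{thmE}
Assume (R) or (C) with a pairwise matrix $H$, and let $K$ satisfy \eqref{K}. For every $T>0$, with probability at least $1-\epsilon_0$,
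\[
\|(\wA_{\mathrm E}-A_0)X\|_{L^2}^2\leq\inf_{A\in\R^{d\times d}}\Big\{\|(A-A_0)X\|_{L^2}^2+\frac{c\rho^4K^2}{T}\Big(\|A\|_0\log\frac{ed^2}{\|A\|_0}+d\ell\Big)\Big\}.
\]
In particular, if (R) holds, $A_0$ is pairwise and $\|A_0\|_0\leq s_0$ with $d\leq s_0\leq d^2$, then on the same event
\begin{equation}\label{fast}
\|(\wA_{\mathrm E}-A_0)X\|_{L^2}^2\leq c\,\frac{s_0\log(ed^2/s_0)+d\log(1/\epsilon_0)}{T}.
\end{equation}
\end{theo}

\begin{proof}
We work on $\mathcal E$ and fix a row. Let $u$ be the corresponding row of $A$, and put
\[
S_*:=\supp(u),\qquad k:=\max(1,\|u\|_0),\qquad R:=324\rho^2,\qquad m:=\min(d,\lceil149R^2k\rceil).
\]
By \eqref{RIP}, the vectors $z_j=Q_mX^j$ satisfy \eqref{gram} with $G=\frac{T}{36\rho}(H+h_m^{-1}\id)^{-1}$. Hence \eqref{good} holds for some $t\leq n_m$. For $m<d$ this is Proposition \ref{swap}, and for $m=d$ it is trivial because $S^t=U$.

Let $P:=\Pi_m+P_U$, the orthogonal projection onto $\St_m+\{Y^v:\supp(v)\subset U\}$. Its range contains $f_{m,t}$ and $Y^u$. Put $p:=\|Y^u-P\mu\|$ and $q:=\|Pw\|$. Since $|U|\leq2m$, inequality \eqref{noise} with $f=Pw$ gives $q\leq\sqrt{KN_m}/16$.

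We have $\|Py-f_{m,t}\|^2=F(U)-F(S^t)$. Further, $F(U)-F(S_*)$ is the squared distance from $Py$ to the range of $\Pi_m+P_{S_*}$. This range contains $Y^u$, so $F(U)-F(S_*)\leq(p+q)^2$. By \eqref{good},
\[
\|f_{m,t}-P\mu\|^2\leq\Big(\frac{p+q}{2}+1+q\Big)^2\leq p^2+4+9q^2\leq p^2+\frac{KN_m}{4}.
\]
Adding $\|\mu-P\mu\|^2$ to both sides, we get $\|f_{m,t}-\mu\|^2\leq\|Y^u-\mu\|^2+KN_m/4$.

The difference of two candidates at levels $m''\leq m'$ lies in $\St_{m'}+Y^v$ for some $v$ with $\|v\|_0\leq2m'$. So Corollary \ref{cornoise} verifies the hypothesis of Lemma \ref{agg}, and
\[
\|Y^{\widehat a}-\mu\|^2\leq\|Y^u-\mu\|^2+KN_m\leq\|Y^u-\mu\|^2+300R^2K^2\ell_k .
\]
In the last step we used \eqref{Nm} and $\ell_m\leq(m/k)\ell_k$. Finally, $\ell_k\leq\|u\|_0\log(ed/\|u\|_0)+2\ell$, and the function $x\mapsto x\log(ed/x)$ is concave. Summing over the rows and dividing by $T$ proves the oracle inequality. For \eqref{fast} take $A=A_0$ and use that $x\mapsto x\log(ed^2/x)$ increases on $[0,d^2]$.
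\end{proof}

The order in \eqref{fast} is the minimax rate identified in \cite{DS24}. The usual Fano argument shows that it cannot be improved on the smaller class considered here.

\begin{prop}\label{lower}
Let $d\geq8$, $2d\leq s_0\leq d^2$ and $X_0=0$. For all sufficiently large $T$ and every estimator $\wA$, there is a pairwise $A_0$ with $\|A_0\|_0\leq s_0$ such that
\[
\P\Big(\|(\wA-A_0)X\|_{L^2}^2\geq c\,\frac{s_0\log(ed^2/s_0)}{T}\Big)\geq\frac18 .
\]
\end{prop}

\begin{proof}
See Section \ref{sec5.3}.
\end{proof}

\section{Proofs}\label{sec5}

\subsection{Proof of Theorem \ref{RE}}\label{sec5.1}
Fix $m$, write $N=N_m$, and put $x:=N/(1800\rho^2)$. By \eqref{K} we have $x\geq500\rho\,\ell_m$.

First let $v$ be deterministic with $|v|_m=1$. By Proposition \ref{moments}, the covariance operators of $\wY^v$ and of $Q_mY^v=Q_m\wY^v$ have norm at most $\sigma^2:=9\rho/N$. Moreover, $\sigma^2x=1/(200\rho)\leq\E\|Q_mY^v\|^2/16$. Since $\wY^v$ is adapted, $-\lan w_i,\wY^v\ran$ is an It\^o integral with quadratic variation $\|\wY^v\|^2$. Hence \eqref{LM} and \eqref{Bern} show that
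\begin{equation}\label{point}
\|Q_mY^v\|^2\geq\frac1{24\rho},\qquad\|\wY^v\|\leq2\sqrt\rho,\qquad\max_i|\lan w_i,\wY^v\ran|\leq2\sqrt{\rho N}
\end{equation}
outside an event of probability $2e^{-x}+2de^{-N/2}\leq4de^{-x}$. Each $\|\Pi_mw_i\|^2$ has the $\chi^2_N$ distribution, so \eqref{LM} also gives
\begin{equation}\label{chi}
\max_i\|\Pi_mw_i\|\leq2\sqrt N
\end{equation}
outside an event of probability $de^{-x}$.

Every support of size at most $2m$ is contained in a union $U$ of two sets of size $m$. For each such $U$, consider the vectors supported in $U$ with the norm $|\cdot|_m$. Choose a $(100\rho)^{-1}$-net of the unit sphere of this space with at most $(300\rho)^{2m}$ points. The total number of points is at most
\[
\binom dm^2(300\rho)^{2m}\leq\exp\big(14\rho\,m\log(ed/m)\big).
\]
Thus \eqref{chi} holds, and \eqref{point} holds at all net points, outside an event of probability $5de^{-500\ell}\leq\epsilon_0/d$. Let $\mathcal E$ be the event that this is so for all $m$. Then $\P(\mathcal E)\geq1-\epsilon_0$.

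The supremum of a seminorm over one of the spheres is at most $100/99$ times its maximum over the net. So on $\mathcal E$, for all $v$ with $\|v\|_0\leq2m$ and $|v|_m=1$,
\[
\|Q_mY^v\|\leq\|\wY^v\|\leq3\sqrt\rho,\qquad|\lan w_i,\wY^v\ran|\leq3\sqrt{\rho N}.
\]
Comparing $v$ with the nearest net point, we also get
\[
\|Q_mY^v\|\geq\frac1{\sqrt{24\rho}}-\frac{3\sqrt\rho}{100\rho}\geq\frac1{6\sqrt\rho}.
\]
This proves \eqref{RIP}.

The process $Q_mY^v$ is not adapted, but it differs from $\wY^v$ by the step function $\Pi_m\wY^v$. Therefore \eqref{chi} gives
\[
|\lan w_i,Q_mY^v\ran|\leq|\lan w_i,\wY^v\ran|+\|\Pi_mw_i\|\,\|\wY^v\|\leq9\sqrt{\rho N}\leq54\rho\sqrt N\,\|Q_mY^v\| .
\]
The inequality between the outer terms extends by homogeneity to all $v$ with $\|v\|_0\leq2m$. Any $f\in\St_m+Y^v$ is the orthogonal sum of $\Pi_mf$ and $Q_mY^v$. Hence
\[
|\lan w_i,f\ran|\leq2\sqrt N\,\|\Pi_mf\|+54\rho\sqrt N\,\|Q_mY^v\|\leq55\rho\sqrt N\,\|f\| .
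\]
Since $55\rho\leq\sqrt K/16$, this proves \eqref{noise}.\qed

\subsection{Proof of Proposition \ref{swap}}\label{sec5.2}
Suppose that \eqref{good} fails at step $t$. Put $\Delta:=F(U)-F(S^t)$ and $r:=F(U)-F(S_*)$, so that $\Delta>\max(r/4,1)$. We first show that
\begin{equation}\label{progress}
F(S^{t+1})\geq F(S^t)+\frac{\Delta}{2Rk}.
\end{equation}
By Lemma \ref{forward}, adding one or two suitable elements of $S_*\setminus S^t$ to $S^t$ increases $F$ by at least $\Delta/(Rk)$. Now let $S\subset U$ be any set with $|S|>m$ and $F(S)\geq F(S^t)$. Then
\[
\|P_Sy-P_{S_*}y\|\leq\|P_Uy-P_Sy\|+\|P_Uy-P_{S_*}y\|\leq\sqrt\Delta+\sqrt r\leq3\sqrt\Delta .
\]
By Lemma \ref{backward}, some element can be removed from $S$ with a loss in $F$ of at most
\[
\frac{36R\Delta}{m-5k}\leq\frac{\Delta}{4Rk}.
\]
We apply this once or twice to the enlarged set, until it has $m$ elements. The condition $F(S)\geq F(S^t)$ still holds after the first removal. The resulting set competes in the definition of $S^{t+1}$, which proves \eqref{progress}.

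Put $D_t:=F(S^t)-F(S_*)$, so that $|D_t|\leq\|y\|^2$ for all $t$. At a step where \eqref{good} fails, $D_t=r-\Delta\in[-\Delta,3\Delta]$, and thus $1+|D_t|\leq4\Delta$. By \eqref{progress},
\[
D_{t+1}\geq D_t+a(1+|D_t|),\qquad a:=\frac1{8Rk}.
\]
The function $\Psi(x):=\sign(x)\log(1+|x|)$ has derivative $1/(1+|x|)$. It follows that
\[
\Psi(D_{t+1})-\Psi(D_t)\geq\frac a{1+a}\geq\frac1{9Rk}.
\]
If \eqref{good} failed for all $t=0,\dots,n_m$, we would get $n_m+1\leq18Rk\log(1+\|y\|^2)\leq n_m$. This is a contradiction.\qed

\subsection{Proof of Proposition \ref{lower}}\label{sec5.3}
Put $p:=\binom d2$ and $r:=\lceil s_0/32\rceil$, so that $r\leq p/8$ and $d+2r\leq s_0$. The sparse Varshamov-Gilbert lemma \cite[Lemma 4.14]{RH} provides $M\geq2$ graphs on $d$ vertices with $r$ edges each, any two of which differ in at least $r/2$ edges, such that
\[
\log M\geq\frac r8\log\Big(1+\frac p{2r}\Big)\geq c\,s_0\log(ed^2/s_0).
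\]
Let $J_1,\dots,J_M$ be their adjacency matrices and let $J_0:=0$. Put $A^{(l)}:=\id+\delta J_l$ with $\delta^2:=\log M/(16rT)$. For large $T$ we have $d\delta\leq1/2$. Then each $A^{(l)}$ is diagonally dominant, has at most $s_0$ non-zero entries, and has its spectrum in $[1/2,3/2]$.

The squared Frobenius distances between these matrices are at least $r\delta^2$. Since $\E[X_tX_t^\top]\preceq\id$ in each model, Girsanov's theorem bounds the Kullback-Leibler divergence of model $l$ from model $0$ by $Tr\delta^2=\frac1{16}\log M$. By \cite[Theorem 2.5]{T09}, these two facts imply that for some $l$ we have $\|\wA-A^{(l)}\|_2^2\geq r\delta^2/4$ with probability at least $1/4$ in model $l$.

By the ergodic theorem, $\wC_T\to(2A^{(l)})^{-1}\succeq\id/3$ for a fixed drift. The convergence in probability is uniform over symmetric drifts with spectrum in $[1/2,3/2]$, since the covariances decay exponentially at a uniform rate. So for large $T$ we have $\wC_T\succeq\id/4$ with probability at least $7/8$ in each model, and the claim follows.\qed

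\subsection{Some lemmas}\label{sec5.4}
The first lemma collects known properties of pairwise matrices; compare \cite{BCPT05,KKMM20}. We include the short proof.

\begin{lem}\label{closure}
Let $G$ be positive definite with pairwise inverse, and let $\Theta:=(G_{UU})^{-1}$ for an index set $U$. Then $\Theta$ and its principal submatrices are pairwise, and $\Theta\preceq2\diag(\Theta)$.
\end{lem}

\begin{proof}
The quadratic form of $\Theta$ arises from that of $G^{-1}$ by minimising over the coordinates outside $U$, one at a time. In a pairwise form, the terms that contain a given coordinate $x_j$ can be written as $\sum_l\lambda_l(x_j-\zeta_l)^2$. Here $\lambda_l>0$, and each $\zeta_l$ is a multiple, possibly zero, of one other coordinate. The minimum over $x_j$ equals
\[
\Big(\sum_l\lambda_l\Big)^{-1}\sum_{l<l'}\lambda_l\lambda_{l'}(\zeta_l-\zeta_{l'})^2,
\]
which is again pairwise. Principal submatrices arise by setting coordinates to zero. The last claim follows from $(u^\top x)^2\leq2\sum_ju_j^2x_j^2$ for $\|u\|_0\leq2$.
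\end{proof}

In the next two lemmas we use the setting of Proposition \ref{swap}. We write $\Gamma$ for the Gram matrix of $z_1,\dots,z_d$. The set $S$ is such that $U:=S\cup S_*$ has at most $2m$ elements, and $J:=S_*\setminus S$ and $\Theta:=(G_{UU})^{-1}$.

\begin{lem}\label{forward}
If $J\neq\emptyset$, there is a set $I\subset J$ with $1\leq|I|\leq2$ and
\[
F(S\cup I)-F(S)\geq\frac{F(U)-F(S)}{Rk}.
\]
\end{lem}

\begin{proof}
Let $\delta$ be the largest of the gains $F(S\cup I)-F(S)$. For $j\in J$ put $z_j':=z_j-P_Sz_j$ and $\zeta_j:=\lan y,z'_j\ran$, and let $\Gamma'$ be the Gram matrix of the $z_j'$. For $u\in\R^J$, the number $u^\top\Gamma'u$ is the minimum of $\|z(v)\|^2$ over all $v$ supported in $U$ with $v_J=u$. The corresponding minimum of $v^\top Gv$ is $u^\top(\Theta_{JJ})^{-1}u$. So \eqref{gram} gives
\[
(\Theta_{JJ})^{-1}\preceq\Gamma'\preceq R(\Theta_{JJ})^{-1}.
\]
By Lemma \ref{closure} we can write $\Theta_{JJ}=\sum_lu_lu_l^\top$ with $\|u_l\|_0\leq2$. The vector $\sum_j(u_l)_jz_j'$ lies in the range of $P_{S\cup\supp(u_l)}-P_S$. Hence $(u_l^\top\zeta)^2\leq\delta\,u_l^\top\Gamma'u_l$ by the Cauchy-Schwarz inequality. We conclude that
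\[
F(U)-F(S)=\zeta^\top(\Gamma')^{-1}\zeta\leq\sum_l(u_l^\top\zeta)^2\leq\delta\tr(\Gamma'\Theta_{JJ})\leq\delta R|J| .\qedhere
\]
\end{proof}

For Laplacians, the trace computation above is Foster's identity for effective resistances.

\begin{lem}\label{backward}
If $|S|>5k$, there is a $j\in S$ with
\[
F(S)-F(S\setminus\{j\})\leq\frac{4R\,\|P_Sy-P_{S_*}y\|^2}{|S|-5k}.
\]
\end{lem}

\begin{proof}
Write $P_Sy=z(\beta)$ and $P_{S_*}y=z(\beta^*)$ with supports in $S$ and $S_*$, and put $v:=\beta-\beta^*$. The deletion formula for least squares and \eqref{gram} give
\[
F(S)-F(S\setminus\{j\})=\frac{\beta_j^2}{((\Gamma_{SS})^{-1})_{jj}}\leq\frac{R\beta_j^2}{((G_{SS})^{-1})_{jj}} .
\]
We have $(G_{SS})^{-1}=\Theta_{SS}-M$, where $M:=\Theta_{SJ}(\Theta_{JJ})^{-1}\Theta_{JS}$, or $M:=0$ if $J$ is empty. The matrix $M$ has rank at most $k$, and $0\preceq M\preceq\Theta_{SS}\preceq2\diag(\Theta_{SS})$. Hence $\sum_{j\in S}M_{jj}/\Theta_{jj}\leq2k$, and at most $4k$ indices satisfy $M_{jj}>\Theta_{jj}/2$.

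There remain at least $|S|-5k$ indices $j\in S\setminus S_*$ with $((G_{SS})^{-1})_{jj}\geq\Theta_{jj}/2$. For these indices $\beta_j=v_j$. By Lemma \ref{closure} we have $\diag(\Theta)^{-1}\preceq2G_{UU}$, so the sum of their losses is at most
\[
2R\sum_{j\in U}\frac{v_j^2}{\Theta_{jj}}\leq4R\,v^\top Gv\leq4R\,\|P_Sy-P_{S_*}y\|^2 .
\]
The smallest of these losses satisfies the claim.
\end{proof}

\end{document}
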